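# THE WORST-CASE DISTORTION OF ADAPTIVE SCALARIZATION GRIDS IN MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much can be gained by adapting the parameters of the Pascoletti–Serafini scalarization to the problem. We consider all approximations obtained by mapping a regular grid onto the Pareto surface by a locally bi-Lipschitz homeomorphism. Their distortion is the ratio of the largest to the smallest local Euclidean stretch over all points and directions. For two objectives distortion one is attainable. For $m\ge3$ objectives and every closed pointed convex ordering cone with nonempty interior, we prove that adaptation gains nothing in the worst case over smooth, possibly nonconvex problems. The best guarantee is exactly the reciprocal inradius of the cone, and equidistant parameters with a fixed direction achieve it. For the natural ordering this value is $\sqrt m$, and among grids of uniformly bounded distortion the same parameters are also worst-case optimal in cell shape and in the number of points. For convex problems with the natural ordering adaptation does help: the optimal guarantee is $4/3$ for $m=3$ and lies between $0.785\sqrt m$ and $0.853\sqrt m$ for large $m$.

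**Key words.** multiobjective optimization, scalarization, adaptive parameter control, ordering cone, bi-Lipschitz parametrization

**AMS subject classifications.** 90C29, 90C31, 30L05

## 1. Introduction

A problem with $m$ competing objectives typically has an efficient set of dimension $m-1$, of which a decision maker can inspect only finitely many points. These points should cover the set, should not cluster, and should be few [15]. They are often computed by solving a scalarized problem for every node of a parameter grid [5]. Equidistant parameters generally give unevenly spaced image points, so it is natural to deform the grid according to the problem at hand.

Eichfelder [7] developed such a parameter control for the scalarization of Pascoletti and Serafini [14] and for general ordering cones. For $m=2$ it yields an almost equidistant approximation of the entire efficient curve. For $m\ge3$ it starts from equidistant parameters and adapts them only near selected points. This raises the question studied here. *If the whole grid may be adapted, with full knowledge of the efficient set, how much better a guarantee can be given than for equidistant parameters?*

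Recent work does not settle this. Jiang, Huang, and Chen [10] prove convergence to arc length spacing, up to a discretization error, for regular biobjective problems. Jiang, Sattigeri, and Chen [11] treat $m\ge3$ by equalizing the areas of the grid cells, which does not equalize distances. The experiments in [6] show that the Pascoletti–Serafini scalarization can give almost even spacing on a biobjective problem. It is classical that a curved surface carries no undistorted grid, but we know of no earlier determination of the best possible guarantee for Pareto surfaces.

We show that for $m\ge3$ and a cone $K$ with nonempty interior, the best distortion that can be guaranteed for all problems is $1/\rho(K)$, where $\rho(K)$ is the inradius of $K$. Equidistant parameters attain this value when the search direction is the central axis of $K$. For $K=\mathbb R^m_+$ the value is $\sqrt m$. For this cone we also show that tolerating any larger fixed distortion improves neither the worst-case cell shape nor the worst-case number of scalar problems. Convex problems with $K=\mathbb R^m_+$ behave differently. There a strict improvement is possible for every $m\ge3$, but only by a bounded factor.

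These results concern grids, and they take distances in all directions into account, diagonals included. They make no claim about unstructured point sets, or about the weaker requirement that only the steps along the grid axes be equal, which is what the refinement in [7] controls. Our extremal problems are smooth, but their curvature is not uniformly bounded.

The lower bound repeats a pattern on many scales and then finds a scale on which a given map is almost affine. This strategy goes back to Burago and Kleiner [4] and McMullen [13]; see also [2]. The closest geometric results are those of Bonk and Lang [3], who found sharp bi-Lipschitz constants for surfaces in terms of total curvature, and of Huang and Bian [9], who used nested families of cubes to determine the distortion of certain corrugated hypersurfaces up to factors depending on the dimension. In our question the normals are confined to a cone, the total curvature is unrestricted, and the exact constant is the issue. We obtain it by comparing volumes on the thin flanks of nested plateaus.

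Section 2 defines the quality measures, and section 3 evaluates them for equidistant parameters. In section 4 we construct and analyze a family of test problems, from which the optimality theorems follow in section 5. Section 6 treats convex problems, and section 7 lists open questions.

## 2. Basic notions

We consider the problem

$$\min{}_K\, f(x)\quad\text{subject to}\quad x\in\Omega. \tag{2.1}$$

*Assumption 1.* The set $Y:=f(\Omega)\subset\mathbb R^m$, $m\ge2$, is nonempty and compact. The cone $K\subset\mathbb R^m$ is closed, convex, and pointed and has nonempty interior.

A point $y\in Y$ is *efficient* if $(y-K)\cap Y=\{y\}$. We put $d:=m-1$ and $\mathbf 1:=(1,\dots,1)^\top$. Vector norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $|\cdot|$ denotes the volume of a set in the appropriate dimension. Hyperplanes through the origin are identified isometrically with $\mathbb R^d$.

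**Definition 2.1.** *A* front *is a nonempty, connected, relatively open subset $\Gamma$ of $\partial(Y+K)$ that consists of efficient points. It is called* convex *if $Y+K$ is convex. A* grid map *of $\Gamma$ is a locally bi-Lipschitz homeomorphism $\Psi\colon U\to\Gamma$, where $U\subset\mathbb R^d$ is open.*

A grid map generates the approximations $\Psi(U\cap\alpha\mathbb Z^d)$, $\alpha>0$. Both $U$ and $\Psi$ may depend on the problem in any way. At a point $u$ of differentiability, a grid step $\alpha l$ with $l\in\mathbb Z^d$ produces the distance $\alpha\|D\Psi(u)l\|+o(\alpha)$. The spacing is therefore governed by the extreme singular values

$$\sigma^+(\Psi):=\operatorname*{ess\,sup}_U\sigma_{\max}(D\Psi),\qquad \sigma^-(\Psi):=\operatorname*{ess\,inf}_U\sigma_{\min}(D\Psi).$$

In the terminology of [15], the first controls the coverage error and the second the uniformity.

**Definition 2.2.** *The* distortion*, the* aspect ratio*, and the* cost *of a grid map are*

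$$\operatorname{dis}\Psi:=\frac{\sigma^+(\Psi)}{\sigma^-(\Psi)},\qquad \operatorname{asp}\Psi:=\operatorname*{ess\,sup}_U\frac{\sigma_{\max}(D\Psi)}{\sigma_{\min}(D\Psi)},\qquad \operatorname{cost}\Psi:=\sigma^+(\Psi)^d\,|U|.$$

All three are unchanged when $U$ is rescaled, and $\operatorname{asp}\Psi\le\operatorname{dis}\Psi$. The aspect ratio measures only the shape of the individual cells. If $U$ is scaled so that $\sigma^+=1$, a parameter step of length $\alpha$ moves the image point by at most $\alpha$. For Jordan measurable $U$ the grid then has $(\operatorname{cost}\Psi+o(1))\alpha^{-d}$ nodes, each requiring one scalar problem.

The best distortion that can be guaranteed is

$$\Delta(K):=\sup_\Gamma\ \inf_\Psi\ \operatorname{dis}\Psi,$$

where $\Gamma$ runs over the fronts of all problems (2.1) with ordering cone $K$.

Let $K^*$ be the dual cone. The set $Z:=\operatorname{conv}\{n\in K^*\mid\|n\|=1\}$ is compact and does not contain $0$. Write its point of least norm as $\rho\,r^*$ with $\|r^*\|=1$ and $\rho=\rho(K)>0$. The projection theorem gives

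$$n^\top r^*\ge\rho\,\|n\|\qquad\text{for all }n\in K^*. \tag{2.2}$$

Thus $K$ contains the ball of radius $\rho$ about $r^*$. No unit vector $r$ is the center of a larger ball in $K$, because $\min_{z\in Z}z^\top r\le\rho$. We call $\rho$ the *inradius* and $r^*$ the *central direction* of $K$. For $K=\mathbb R^m_+$ we have $r^*=\mathbf 1/\sqrt m$ and $\rho=1/\sqrt m$.

## 3. Equidistant parameters

For $a\in\mathbb R^m$ and $r\in\operatorname{int}K$ the Pascoletti–Serafini problem is

$$\min t\quad\text{subject to}\quad a+tr-f(x)\in K,\quad x\in\Omega,\ t\in\mathbb R. \tag{SP$(a,r)$}$$

Fix $r$ with $\|r\|=1$, and let $\tau(a)$ be the minimal value. We recall some standard facts; compare [8, 14]. One has $\tau(a+sr)=\tau(a)-s$ and $\tau(a+k)\le\tau(a)$ for $k\in K$. Consequently $\tau$ is Lipschitz, and wherever it is differentiable the vector $\mu:=-\nabla\tau(a)$ satisfies $\mu\in K^*$ and $\mu^\top r=1$. The map

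$$P_r(a):=a+\tau(a)r$$

is a bi-Lipschitz bijection from $H:=r^\perp$ onto $\partial(Y+K)$. Its inverse is the orthogonal projection $\pi$ onto $H$.

If $P_r(a)$ is efficient, every minimal solution of (SP$(a,r)$) satisfies $f(x)=P_r(a)$. Hence every grid map $\Psi$ is realized by a parameter control, namely $a=\pi\Psi(u)$. Equidistant parameters correspond to $\Psi=P_r$.

**Theorem 3.1.** *Let Assumption 1 hold, and let $\Gamma$ be a front.*

(a) *For $r=r^*$ the restriction $\Psi^*$ of $P_r$ to $\pi\Gamma$ satisfies*

$$\operatorname{asp}\Psi^*\le\operatorname{dis}\Psi^*\le\frac1\rho,\qquad\operatorname{cost}\Psi^*\le\frac{|\pi\Gamma|}{\rho^{d}}.$$

(b) *If $m=2$, then $\Gamma$ has a grid map of distortion one.*

*Proof.* We have $DP_r(a)v=v-(\mu^\top v)r$ for $v\in H$. The singular values of this map are $1$, with multiplicity $d-1$, and $(1+\|\pi\mu\|^2)^{1/2}=\|\mu\|$. For $r=r^*$, (2.2) gives $1\le\|\mu\|\le1/\rho$, which proves (a). In case (b), $\Gamma$ is a Lipschitz graph over an open interval, and we parametrize it by arc length. ∎

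## 4. A family of test problems

*Assumption 2.* Assumption 1 holds and $m\ge3$.

The fronts constructed here consist of nested plateaus with thin, steep flanks. A grid map of distortion noticeably below $1/\rho$ would have to spend more than a proportional share of its nodes on the flanks. The density of nodes on the remaining flat part would then fall from scale to scale, until the distortion bound is violated. We now make this precise.

### 4.1. Construction

We first select the normals of the flanks.

**Lemma 4.1.** *There are linearly independent unit vectors $n_1,\dots,n_m\in\operatorname{int}K^*$ and weights $w_i>0$ such that $r:=\sum_iw_in_i$ is a unit vector in $\operatorname{int}K$ and $w:=\sum_iw_i$ is as close to $1/\rho$ as desired.*

*Proof.* The point $\rho r^*$ lies in a supporting hyperplane of $Z$. By Carathéodory's theorem in this hyperplane, it is a convex combination $\sum_{i=1}^mt_in_i$ of unit vectors of $K^*$. Repeating vectors if necessary, we may assume that all $t_i>0$. Since $K$ is closed and pointed, $K^*$ has nonempty interior. An arbitrarily small perturbation therefore turns the $n_i$ into linearly independent unit vectors in $\operatorname{int}K^*$. For the perturbed vectors put $w_i:=t_i/\|\sum_kt_kn_k\|$. Then $r$ is close to $r^*$ and $w$ is close to $1/\rho$. ∎

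Fix such data, and work in $H=r^\perp\cong\mathbb R^d$. Define

$$p_i:=r-\frac{n_i}{n_i^\top r}\in H,\qquad\lambda_i:=w_i\,n_i^\top r>0.$$

Then

$$\sum_i\lambda_i=1,\qquad\sum_i\lambda_ip_i=0,\qquad\lambda_i\sqrt{1+\|p_i\|^2}=w_i. \tag{4.1}$$

The $p_i$ are affinely independent. So $\Sigma:=\operatorname{conv}\{p_1,\dots,p_m\}$ is a simplex with $0$ in its interior, and $r-\Sigma\subset\operatorname{int}K^*$. Put $\nu_i:=p_i/\|p_i\|$.

Let $Q_0:=[-\frac12,\frac12]^d$ and $b(x):=\min_i(h+p_i^\top x)$, where $h>0$ is so small that the simplex $T:=\{b\ge0\}$ lies in $\operatorname{int}Q_0$. Its facet $F_i$ has inner unit normal $\nu_i$, and the hyperplane of $F_i$ has distance $h/\|p_i\|$ from the origin. The divergence theorem gives $\sum_i|F_i|\nu_i=0$ and $\sum_i|F_i|h/\|p_i\|=d|T|$. By the uniqueness of barycentric coordinates,

$$|F_i|/\|p_i\|=\omega\lambda_i\qquad\text{with }\omega:=d|T|/h. \tag{4.2}$$

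We also fix closed segments $I_i\subset\operatorname{int}Q_0\setminus T$ of positive length, with $I_i$ parallel to $\nu_i$. The remaining objects depend on a parameter $\eta\in(0,\frac14)$.

*Step 1: One plateau.* Shrink $F_i$ about its centroid to a simplex $F_i'$ with $|F_i'|=(1-\eta)|F_i|$. For $0<\varepsilon<h$ put

$$\beta_0:=\min\{\varepsilon,\max\{0,b\}\},\qquad S_i:=\{x+t\nu_i\mid x\in F_i',\ \eta\varepsilon\le t\|p_i\|\le(1-\eta)\varepsilon\}.$$

Choose $\varepsilon$ so small that $2\omega\varepsilon\le\eta^3$ and that $\beta_0(x)=h+p_i^\top x$ in a neighborhood of $S_i$ for every $i$. The *flanks* $S_i$ are then disjoint, and (4.2) gives

$$|S_i|=(1-\eta)(1-2\eta)\lambda_i\omega\varepsilon.$$

The gradient of $\beta_0$ lies in $\Sigma$ almost everywhere. It vanishes outside the compact set $\{0\le b\le\varepsilon\}$, whose volume is $|T|(1-(1-\varepsilon/h)^d)\le\omega\varepsilon$.

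Convolution with a nonnegative mollifier of sufficiently small support gives a function $\beta\in C_c^\infty(\operatorname{int}Q_0)$ such that

$$\nabla\beta\in\Sigma\text{ everywhere},\qquad\nabla\beta=p_i\text{ on }S_i,\qquad\beta=0\text{ near each }I_i,\qquad|\operatorname{supp}\nabla\beta|<(1+\eta)\omega\varepsilon.$$

*Step 2: Subdivision.* Divide $Q_0$ into $M^d$ congruent closed subcubes. Let $E$ be the union of those that meet $\operatorname{supp}\nabla\beta\cup I_1\cup\dots\cup I_m$, and put $\theta:=|E|$. The other subcubes are called the *children* of $Q_0$. Since $d\ge2$, the segments have volume zero. We may therefore choose $M\ge1/\eta$ so large that $\theta\le(1+\eta)\omega\varepsilon$. Then

$$0<\theta\le\eta^3,\qquad S_i\subset E,\qquad|S_i|\ge(1-4\eta)\lambda_i\theta. \tag{4.3}$$

The set $E$ also contains a neighborhood of each $I_i$.

*Step 3: Repetition.* For an axis-parallel cube $Q$ with center $c_Q$ and side $s_Q$, put $T_Q(x):=c_Q+s_Qx$. The subcubes and the children of $Q$ are the images under $T_Q$ of those of $Q_0$, and $E(Q):=T_Q(E)$. Generation $0$ consists of $Q_0$, and generation $k+1$ consists of the children of the cubes of generation $k$. With $N:=\lceil\theta^{-1}\eta^{-2}\rceil$ define

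$$\varphi_\eta:=\sum_Qs_Q\,\beta\circ T_Q^{-1},$$

where the sum runs over the finitely many cubes of generations $0,\dots,N-1$.

The gradient of the summand belonging to $Q$ is supported in the interior of $Q$, outside the children of $Q$. These supports are pairwise disjoint, so $\nabla\varphi_\eta\in\Sigma$ everywhere. For every cube $Q$ in the sum we also have

$$\nabla\varphi_\eta(T_Qx)=\nabla\beta(x)\qquad\text{for }x\in E. \tag{4.4}$$

The test problem is

$$\min{}_K\ f_\eta(x):=x+\varphi_\eta(x)\,r\quad\text{subject to}\quad x\in Q_0. \tag{4.5}$$

Its objective function is of class $C^\infty$. For $x\ne x'$ the mean value theorem shows that the nonzero vector $f_\eta(x)-f_\eta(x')$ is orthogonal to some vector in $r-\Sigma\subset\operatorname{int}K^*$. It therefore does not belong to $K$, and all image points are efficient. Thus $\Gamma_\eta:=f_\eta(\operatorname{int}Q_0)$ is a front, and its closure is the entire efficient set.

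### 4.2. Selection of a cube

A subscript denotes the mean of a function over a set, as in $J_Q=|Q|^{-1}\int_QJ$. The next lemma finds a cube on which the flanks receive little more than their share of a density $J$, and on which a second function $G$ has nearly constant local means.

**Lemma 4.2.** *Let $c\ge1$ and $\eta\le1/(6c^2)$. Let $J\colon Q_0\to[0,c]$ and $G\colon Q_0\to\mathbb R^{d\times d}$ be measurable with $\|G\|_F^2\le c$. Then some cube $Q$ of generation less than $N$ satisfies*

(i) $J_Q\le J_{Q_0}+\eta$,

(ii) $J_{E(Q)}\le J_Q+\eta$,

(iii) $V(Q):=M^{-d}\sum_{Q'}\|G_{Q'}-G_Q\|_F^2\le\eta$, *where $Q'$ runs over all $M^d$ subcubes of $Q$.*

*Proof.* Consider the potential

$$\Pi(Q):=J_Q-\frac{\eta}{2c}\|G_Q\|_F^2\in[-\eta/2,\,c].$$

The average of $J_{Q'}$ over the children $Q'$ of $Q$ is $J_Q+\frac{\theta}{1-\theta}(J_Q-J_{E(Q)})$. The average of $\|G_{Q'}\|_F^2$ over all subcubes is $\|G_Q\|_F^2+V(Q)$, so its average over the children is at least $\|G_Q\|_F^2+V(Q)-\theta c$. Hence some child $Q'$ satisfies

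$$\Pi(Q')-\Pi(Q)\le\frac{\theta}{1-\theta}\,(J_Q-J_{E(Q)})-\frac{\eta}{2c}V(Q)+\frac{\theta\eta}2.$$

If (ii) fails, the right-hand side is at most $-\theta\eta/2$. If (iii) fails, it is at most $2c\theta-\eta^2/(2c)+\theta\eta/2$. This is again at most $-\theta\eta/2$, because $(2c+\eta)\theta\le3c\eta^3\le\eta^2/(2c)$.

Start with $Q_0$ and pass to such a child as long as (ii) or (iii) fails. In $N$ steps the potential would drop by at least $1/(2\eta)\ge3c^2>c+\eta/2$, which is impossible. So we stop at a cube $Q$ of generation less than $N$ that satisfies (ii) and (iii). Finally, $\Pi(Q)\le\Pi(Q_0)$ implies (i). ∎

### 4.3. Passage to the limit

We need the classical lower semicontinuity of area in the following form. Here $\mathcal H^k$ denotes Hausdorff measure.

**Lemma 4.3.** *Let $F\subset\mathbb R^d$ be a compact convex set of dimension $k\ge1$, and let $A$ be an invertible matrix. If continuous maps $g_j\colon F\to\mathbb R^d$ converge uniformly to $x\mapsto Ax$, then $\liminf_j\mathcal H^k(g_j(F))\ge\mathcal H^k(AF)$.*

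*Proof.* Let $\operatorname{pr}$ be the orthogonal projection onto the affine hull of $AF$, and put $\delta_j:=\max_F\|g_j(x)-Ax\|$. Suppose that $y\in AF$ has distance greater than $\delta_j$ from the relative boundary. The map $z\mapsto y+z-\operatorname{pr}g_j(A^{-1}z)$ sends the closed $\delta_j$-ball about $y$ in $AF$ into itself. By Brouwer's theorem it has a fixed point, so $y\in\operatorname{pr}g_j(F)$. The assertion follows because $\operatorname{pr}$ does not increase $\mathcal H^k$. ∎

The following lemma reduces our questions to inequalities for a single matrix.

**Lemma 4.4.** *Let $\eta_j\to0$, and let $\Psi_j\colon U_j\to\Gamma_{\eta_j}$ be grid maps with*

$$\operatorname{dis}\Psi_j\le R,\qquad\operatorname{asp}\Psi_j\le q,\qquad\operatorname{cost}\Psi_j\le C,$$

*where $R<\infty$ and $q,C\in(0,\infty]$. Then there is an invertible matrix $A\in\mathbb R^{d\times d}$ such that*

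(a) $\|A\nu_i\|\le R$ *for all $i$,*

(b) $|\det A|\le C$,

(c) $\sum_iw_i\|A^{-\top}\nu_i\|\le1$,

(d) $|\det A|^{1/(d-1)}\sum_iw_i\|A^{-\top}\nu_i\|^{d/(d-1)}\le q$.

*Proof.* We may assume $q\le R$ and $\sigma^+(\Psi_j)=1$. We suppress the index $j$ on $M,\theta,E,S_i$, and $F_i'$. The map $\Phi_j:=\Psi_j^{-1}\circ f_{\eta_j}$ is a locally bi-Lipschitz homeomorphism from $\operatorname{int}Q_0$ onto $U_j$. The chain rule gives

$$D\Phi_j=B\,Df_{\eta_j}\quad\text{almost everywhere}, \tag{4.6}$$

where $B$ is the inverse of $D\Psi_j$ on the tangent space of the front. The singular values $s_1\ge\dots\ge s_d$ of $B$ satisfy

$$1\le s_d\le s_1\le R,\qquad s_1\le q\,s_d. \tag{4.7}$$

Since $\|Df_{\eta_j}v\|^2=\|v\|^2+(\nabla\varphi_{\eta_j}^\top v)^2$, the maps $\Phi_j$ extend to $Q_0$ with a common Lipschitz constant, and $|\det D\Phi_j|\ge1$ almost everywhere. Moreover $\int_{Q_0}|\det D\Phi_j|=|U_j|\le C$.

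For large $j$ apply Lemma 4.2 to $J=|\det D\Phi_j|$ and $G=D\Phi_j$, with a constant $c$ independent of $j$. For the selected cube $Q$ define

$$g_j(x):=\frac{\Phi_j(T_Qx)-\Phi_j(c_Q)}{s_Q},\qquad J_j:=|\det Dg_j|,\qquad A_j:=(Dg_j)_{Q_0}.$$

After passing to a subsequence, $g_j$ converges uniformly on $Q_0$ and $A_j$ converges to a matrix $A$.

Let $\chi$ be a smooth test function. Replacing $\chi$ by its means on the subcubes and using (iii), we obtain

$$\int\chi\,(Dg_j-A_j)=O(1/M)+O(\sqrt{\eta_j})\to0.$$

So the limit of $g_j$ is $x\mapsto Ax$.

By the area formula, $(J_j)_{Q_0}=|g_j(Q_0)|\ge1$. Uniform convergence gives $\limsup_j|g_j(Q_0)|\le|\det A|$, so $A$ is invertible. Lemma 4.3 with $k=d$ now yields

$$(J_j)_{Q_0}\to|\det A|. \tag{4.8}$$

Together with (i) this proves (b).

By (4.4), $\nabla\varphi_{\eta_j}\circ T_Q$ vanishes in a neighborhood of $I_i$. By (4.6) and (4.7), $g_j$ is therefore $R$-Lipschitz on $I_i$. This segment does not depend on $j$, and (a) follows.

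It remains to examine the flanks. From (ii) and (4.3) we get

$$(1-4\eta_j)\sum_i\lambda_i\,(J_j)_{S_i}\le(J_j)_E\le(J_j)_{Q_0}+\eta_j. \tag{4.9}$$

For an invertible matrix $X$ let

$$\mathcal A_i(X):=|\det X|\,\|X^{-\top}\nu_i\|.$$

This is the factor by which $X$ multiplies $(d-1)$-dimensional volume in $\nu_i^\perp$. By (4.4), on $T_Q(S_i)$ the derivative $Df_{\eta_j}$ is the identity on $\nu_i^\perp\subset H$. It maps $\nu_i$ to the vector $\nu_i+\|p_i\|r$, which is orthogonal to that subspace. Hence, almost everywhere on $S_i$,

$$J_j=\sqrt{1+\|p_i\|^2}\;s_1\cdots s_d,\qquad\mathcal A_i(Dg_j)\le s_1\cdots s_{d-1}\le(q\,s_d)^{d-1}.$$

By (4.1) we obtain $\lambda_iJ_j\ge w_i\,s_d\,\mathcal A_i(Dg_j)$. Since $s_d\ge1$ and $s_d\ge\mathcal A_i(Dg_j)^{1/(d-1)}/q$, it follows that

$$\lambda_iJ_j\ge w_i\,\mathcal A_i(Dg_j)\qquad\text{and}\qquad\lambda_iJ_j\ge\frac{w_i}{q}\,\mathcal A_i(Dg_j)^{d/(d-1)}. \tag{4.10}$$

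Each slice $F_i'+t\nu_i$ of $S_i$ is the image of $F_i$ under an affine map. These affine maps tend to the identity as $j\to\infty$, uniformly in $t$. Lemma 4.3 with $k=d-1$ therefore gives

$$\liminf_j\ \inf_t\ \mathcal H^{d-1}\big(g_j(F_i'+t\nu_i)\big)\ge|F_i|\,\mathcal A_i(A).$$

By the area formula on the slices and Fubini's theorem,

$$\liminf_j\ \big(\mathcal A_i(Dg_j)\big)_{S_i}\ge\mathcal A_i(A). \tag{4.11}$$

Now average both inequalities in (4.10) over $S_i$, using Jensen's inequality for the second one. Insert the results in (4.9) and let $j\to\infty$. In view of (4.8) and (4.11),

$$\sum_iw_i\,\mathcal A_i(A)\le|\det A|,\qquad\sum_iw_i\,\mathcal A_i(A)^{d/(d-1)}\le q\,|\det A|.$$

These are (c) and (d). ∎

## 5. Optimality results

### 5.1. Arbitrary ordering cones

We can now show that the distortion bound of Theorem 3.1(a) cannot be lowered by any parameter control.

**Theorem 5.1.** *Let $m\ge3$, and let $K\subset\mathbb R^m$ be a closed pointed convex cone with nonempty interior. Then*

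$$\Delta(K)=\frac1{\rho(K)}.$$

*More precisely, for every $R<1/\rho(K)$ there is a problem (2.1), with a $C^\infty$ objective function on a cube, whose efficient set is the closure of a front that has no grid map of distortion at most $R$.*

*Proof.* Theorem 3.1(a) gives $\Delta(K)\le1/\rho$. Given $R<1/\rho$, choose the data in Lemma 4.1 with $w>R$. Suppose that $\Gamma_\eta$ has a grid map of distortion at most $R$ for arbitrarily small $\eta$, and let $A$ be the matrix from Lemma 4.4. By (a),

$$1=(A^{-\top}\nu_i)^\top A\nu_i\le R\,\|A^{-\top}\nu_i\|.$$

Then (c) gives $w\le R$, a contradiction. So (4.5) has the required property for all sufficiently small $\eta$. ∎

*Example* 5.2. The values of $\Delta(\mathbb R^m_+)$ for $m=2,3,4,5,\dots$ are $1,\sqrt3,2,\sqrt5,\dots$. Equidistant parameters guarantee $\sqrt2,\sqrt3,2,\sqrt5,\dots$. Adaptation thus improves the guarantee only for $m=2$. For the ice-cream cone in $\mathbb R^m$, $m\ge3$, we have $\Delta(K)=\sqrt2$.

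### 5.2. The natural ordering

One might accept a much larger distortion in exchange for cells of better shape, or for fewer scalar problems. For the natural ordering neither can be guaranteed.

**Theorem 5.3.** *Let $m\ge3$, $K=\mathbb R^m_+$, $1\le R<\infty$, and $0<\delta<1$. There is a problem (2.1), with a $C^\infty$ objective function on a cube, whose efficient set is the closure of a front $\Gamma$ with the following properties. The orthogonal projection of $\Gamma$ onto $\mathbf 1^\perp$ is an open unit cube, and every grid map $\Psi$ of $\Gamma$ with $\operatorname{dis}\Psi\le R$ satisfies*

$$\operatorname{asp}\Psi\ge(1-\delta)\sqrt m\qquad\text{and}\qquad\operatorname{cost}\Psi\ge(1-\delta)\,m^{(m-1)/2}.$$

*Proof.* In section 4 take $n_i:=(e_i+s\mathbf 1)/\|e_i+s\mathbf 1\|$ with $s>0$, and take equal weights $w_i=w/m$. Then $r=\mathbf 1/\sqrt m$, and $w=1/(n_i^\top r)\to\sqrt m$ as $s\to0$. Fix $s$ such that $w^d>(1-\delta)m^{d/2}$. This also gives $w>(1-\delta)\sqrt m$.

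Here $\nu_i=-\pi e_i/\|\pi e_i\|$, so $\sum_i(\nu_i^\top u)^2=\frac md\|u\|^2$ for $u\in H$. This implies the following known inequality for invertible matrices $X$ (compare Ball [1]):

$$\prod_{i=1}^m\|X\nu_i\|^{1/m}\ge|\det X|^{1/d}. \tag{5.1}$$

Indeed, let $\sigma_k$ be the singular values of $X$ and $u_k$ its right singular vectors. The weighted inequality of arithmetic and geometric means gives

$$\|X\nu_i\|^2=\sum_k\sigma_k^2(\nu_i^\top u_k)^2\ge\prod_k\sigma_k^{2(\nu_i^\top u_k)^2},$$

and multiplying over $i$ proves (5.1).

Consider any sequence of grid maps as in Lemma 4.4. Bound the sums in (c) and (d) below by geometric means, and use (5.1) with $X=A^{-\top}$. Then (c) gives $w\,|\det A|^{-1/d}\le1$, so $C\ge w^d$ by (b). Likewise (d) gives $q\ge w$.

If one of the two asserted bounds failed on $\Gamma_\eta$ for arbitrarily small $\eta$, there would be such a sequence with $q<w$ or $C<w^d$. Hence $\Gamma=\Gamma_\eta$ works for all sufficiently small $\eta$. ∎

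By Theorem 3.1(a), equidistant parameters have aspect ratio at most $\sqrt m$ and cost at most $m^{(m-1)/2}$ on these fronts. Both bounds in Theorem 5.3 are therefore sharp.

*Remark* 5.4. The front in Theorem 5.3 has area at most $\sqrt m$. Thus the cost of every grid map of distortion at most $R$ exceeds the area by a factor of at least $(1-\delta)m^{(m-2)/2}$. For $m=2$, in contrast, the cost of the arc length parametrization equals the length.

Some bound $R$ is necessary for the statement on the aspect ratio. For $m=3$, isothermal coordinates on $\Gamma_\eta$ have aspect ratio one. The proof shows that their distortion tends to infinity as $\eta\to0$.

## 6. Convex problems

In this section $K=\mathbb R^m_+$. We write $\Delta_m^{\rm conv}$ for the supremum of $\inf_\Psi\operatorname{dis}\Psi$ over all convex fronts.

### 6.1. A lower bound from a linear problem

Growth of order $\sqrt m$ already occurs at a single vertex. The proof adapts the extension argument used by Katz [12] to compute the filling radius of spheres.

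**Theorem 6.1.** *For $m\ge3$,*

$$\Delta_m^{\rm conv}\ge\kappa_m:=\frac{\arccos(-1/(m-1))}{2\arcsin(1/\sqrt{m-1})}.$$

*Here $\kappa_3=4/3$ and $\kappa_m/\sqrt m\to\pi/4$. The bound holds already for the fronts of linear problems.*

*Proof.* For $0<s<1/m$ let $f(x):=B_sx$ with $B_s:=I-s\mathbf 1\mathbf 1^\top$, and let $\Omega:=[0,1]^m$. All entries of $B_s^{-1}$ are positive. Hence $f(x)$ is efficient whenever $x\in\Omega$ has a zero coordinate, and $\Omega\subset B_s^{-1}(Y+K)\subset\mathbb R^m_+$. With

$$O:=\{x\in\partial\mathbb R^m_+\mid\|x\|<1\},$$

the set $B_sO$ is therefore a convex front. The condition number of $B_s$ tends to one as $s\to0$. So it suffices to show that every locally bi-Lipschitz homeomorphism $\Psi\colon U\to O$ has distortion at least $\kappa_m$.

Suppose that $R:=\operatorname{dis}\Psi<\kappa_m$. Normalize so that $\sigma^+(\Psi)=1$ and $\Psi(0)=0$, and put $\Phi:=\Psi^{-1}$. The map $\Phi$ is $R$-Lipschitz on each of the convex sets $O\cap\{x_i=0\}$. Since $\Psi$ is 1-Lipschitz on a ball about $0$, there is $\delta\in(0,1)$ with $\|\Phi(x)\|\ge\|x\|$ for all $x\in O$ with $\|x\|\le\delta$.

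Let $X:=\{z\in\mathbb R^m_+\mid\|z\|=1\}$, which is a closed $d$-cell. On its boundary define

$$g(z):=\Phi(\delta z)/\|\Phi(\delta z)\|.$$

This map increases the length of an arc in a facet of $X$ by a factor of at most $R$. An injective continuous map has degree $\pm1$, so $g$ is not null-homotopic in $\mathbb R^d\setminus\{0\}$. We obtain a contradiction by constructing a null-homotopy.

For small $\gamma>0$ and $z\in X$ put $c_i(z):=\max\{0,\gamma+\min_kz_k-z_i\}$, and call $i$ *active* if $c_i(z)>0$. An active index satisfies $z_i<m^{-1/2}+\gamma<2^{-1/2}$. For active $i\ne j$ let $z^i$ and $z^{ij}$ be the normalizations of $z-z_ie_i$ and $z-z_ie_i-z_je_j$. The great circle arc from $z^i$ to $z^{ij}$ lies in the $i$th facet and has length

$$\arcsin\frac{z_j}{\sqrt{1-z_i^2}}\le\arcsin\frac1{\sqrt{m-1}}+o(1)\qquad(\gamma\to0),$$

uniformly in $z$. The same holds with $i$ and $j$ exchanged. Since $R<\kappa_m$, we can fix $\gamma$ such that

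$$g(z^i)^\top g(z^j)>-\frac1{m-1}\qquad\text{for all }z\in X\text{ and all active }i\ne j.$$

Consequently no nontrivial nonnegative combination of the vectors $g(z^i)$ with active $i$ vanishes. This is clear if only one coefficient $t_i$ is positive, and otherwise

$$\Big\|\sum_it_i\,g(z^i)\Big\|^2>\sum_it_i^2-\frac1{m-1}\sum_{i\ne j}t_it_j\ge0.$$

Thus $\hat g(z):=\sum_{i\text{ active}}c_i(z)g(z^i)$ is continuous and nowhere zero on $X$. If $z\in\partial X$ and $z_k=0$, then $k$ is active and $z^k=z$. So the segment from $g(z)$ to $\hat g(z)$ avoids $0$. Hence $g$ is homotopic in $\mathbb R^d\setminus\{0\}$ to a map that extends to $X$, which is the desired contradiction. ∎

**Corollary 6.2.** $\Delta_3^{\rm conv}=4/3$.

*Proof.* Only the upper bound remains. Bonk and Lang [3] proved the following. Let a complete Alexandrov surface be homeomorphic to the plane, with total positive curvature $\omega^+<2\pi$ and total negative curvature $\omega^-<\infty$. Then it is $L$-bi-Lipschitz equivalent to the Euclidean plane, with $L^2=(2\pi+\omega^-)/(2\pi-\omega^+)$.

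Apply this to the convex surface $\partial(Y+\mathbb R^3_+)$ with its length metric. Here $\omega^-=0$, and $\omega^+$ is the area of the spherical image. This image lies in an octant, so $\omega^+\le\pi/2$. The resulting map has singular values in $[1/L,L]$ almost everywhere. Restricted to the preimage of a front, it is a grid map of distortion at most $L^2\le4/3$. ∎

### 6.2. A parameter control using larger cones

Let $Y+\mathbb R^m_+$ be convex and $H=\mathbf 1^\perp$. Let $t_0(a)$ be the minimal value of (SP$(a,\mathbf 1)$). For $i=1,\dots,m$ let $t_i(a)$ be the minimal value of the same problem for the larger cone

$$K_i:=\mathbb R^m_++\mathbb R_+(\mathbf 1-2e_i).$$

Let $\Lambda$ be the simplex of probability vectors in $\mathbb R^m$. By separation,

$$t_0(a)=\max_{\mu\in\Lambda}\ \min_{y\in Y}\mu^\top(y-a),\qquad t_i(a)=\max_{\mu\in\Lambda,\ \mu_i\le1/2}\ \min_{y\in Y}\mu^\top(y-a). \tag{6.1}$$

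The gap $t_0-t_i\ge0$ detects the part of the front on which objective $i$ carries more than half of the multiplier. We place the parameters $a\in H$ so that the points

$$\Theta(a):=a-\sum_{i=1}^m\big(t_0(a)-t_i(a)\big)\,\pi e_i$$

form a regular grid.

**Theorem 6.3.** *Let $m\ge4$, and let $Y+\mathbb R^m_+$ be convex. Then $\Theta$ is a bi-Lipschitz bijection of $H$. With $P(a):=a+t_0(a)\mathbf 1$, the map $\Psi:=P\circ\Theta^{-1}$ restricts to a grid map of every front of the problem, and*

$$(\operatorname{dis}\Psi)^2\le\frac{3+\sqrt5}{4}\cdot\frac{5m+7}{9}<m.$$

*Proof.* The functions $\delta_i:=t_0-t_i$ are Lipschitz on $\mathbb R^m$ and invariant under translation along $\mathbf 1$. If $\delta_i(y)>0$, every maximizer for $t_0(y)$ in (6.1) has $\mu_i>1/2$. So the sets $O_i:=\{\delta_i>0\}$ are pairwise disjoint.

On almost every line parallel to $\mathbf 1$, all of $t_0,\dots,t_m$ are differentiable. There the maximizers in (6.1) are unique and equal $\mu=-\nabla t_0$ and $\mu^i=-\nabla t_i$. If $\mu_i\le1/2$, then $\mu^i=\mu$. If $\mu_i>1/2$, then $\mu^i_i=1/2$, since otherwise concavity would make $\mu^i$ a second maximizer over $\Lambda$. In both cases $\partial_i\delta_i=\mu_i^i-\mu_i\le0$. Hence $\delta_i$ is nonincreasing in $y_i$.

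It follows that $G_i(y):=y-\delta_i(y)e_i$ maps each line parallel to $e_i$ increasingly onto itself, with slope at least one. Thus $G_i$ is a bi-Lipschitz bijection of $\mathbb R^m$. It fixes the complement of $O_i$ pointwise, and so maps $O_i$ onto itself. Therefore

$$G(y):=G_1\circ\dots\circ G_m(y)=y-\sum_i\delta_i(y)e_i.$$

The map $G$ commutes with translations along $\mathbf 1$. Hence $\Theta=\pi G|_H$ has the Lipschitz inverse $\pi G^{-1}|_H$, and $\Psi^{-1}=\pi G$ on $\partial(Y+K)$.

At a point of differentiability as above, the tangent space is $\mu^\perp$. It remains to show that, for $v\perp\mu$ and $u:=\pi\,DG\,v$,

$$\|u\|^2\le\frac{3+\sqrt5}4\,\|v\|^2,\qquad\|v\|^2\le\frac{5m+7}9\,\|u\|^2. \tag{6.2}$$

If $z-v\in\mathbb R\mathbf 1$, then $v=z-(\mu^\top z)\mathbf 1$, and so

$$\|v\|^2=\|\pi z\|^2+m\big((\pi\mu)^\top z\big)^2. \tag{6.3}$$

Suppose first that all $\mu_i\le1/2$. Then $DG=I$ and $\|u\|\le\|v\|$. Formula (6.3) with $z=u$ gives $\|v\|^2\le m\|\mu\|^2\|u\|^2\le\frac m2\|u\|^2$. So (6.2) holds.

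Otherwise we may assume $\mu_1=\frac12+s$ with $0<s\le\frac12$. There are probability vectors $b,b'\in\mathbb R^{m-1}$ with

$$\mu=\big(\tfrac12+s,\ (\tfrac12-s)b\big),\qquad\mu^1=\big(\tfrac12,\ \tfrac12b'\big),\qquad DG=I+e_1(\mu-\mu^1)^\top.$$

Write $v=(v_1,\tilde v)$. Since $\mu^\top v=0$, we have $DG\,v=(\frac12(v_1-b'^\top\tilde v),\ \tilde v)$. Therefore

$$\|u\|^2\le\tfrac14(|v_1|+\|\tilde v\|)^2+\|\tilde v\|^2\le\tfrac{3+\sqrt5}4\|v\|^2.$$

For the second inequality in (6.2), let $u=(u_1,\tilde u)$ have norm one and put $\zeta:=(\mu-\mu^1)/(1+s)$. Since $DG\,\mathbf 1=\mathbf 1$, we can apply (6.3) to

$$z:=(DG)^{-1}u=u-(\zeta^\top u)e_1.$$

For this vector $(\pi\mu)^\top z=\hat\mu^\top u$, where

$$\hat\mu:=\mu-\big(\tfrac12+s-\tfrac1m\big)\zeta=\mu^1+\big(\tfrac12+\tfrac1m\big)\zeta.$$

As $\mathbf 1^\top\hat\mu=1$ and $u\perp\mathbf 1$, we have $m(\hat\mu^\top u)^2\le m\|\hat\mu\|^2-1$. Hence

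$$\|v\|^2\le\|u-(\zeta^\top u)e_1\|^2+m\,\big\|\mu^1+(\tfrac12+\tfrac1m)\zeta\big\|^2-1. \tag{6.4}$$

For fixed $u$ and $\mu^1$ the right-hand side is convex in $\zeta$. With $\vartheta:=3s/(1+s)\in[0,1]$ we have

$$\zeta=(1-\vartheta)\zeta^0+\vartheta\zeta^1,\qquad\zeta^0:=\big(0,\tfrac12(b-b')\big),\qquad\zeta^1:=\big(\tfrac13,-\tfrac13b'\big).$$

It therefore suffices to bound the right-hand side of (6.4) at $\zeta^0$ and at $\zeta^1$.

At $\zeta^0$ the first term is at most $(|u_1|+\|\tilde u\|/\sqrt2)^2+\|\tilde u\|^2\le2$. The vector in the second term is a probability vector with first entry $\frac12$, so its squared norm is at most $\frac12$. The total is at most $\frac m2+1$.

At $\zeta^1$ the first term is at most $(\frac23|u_1|+\frac13\|\tilde u\|)^2+\|\tilde u\|^2\le\frac43$. The second term is at most $m\big(\frac12+\frac29(\frac12+\frac1m)^2\big)$. The total is at most $(5m+5+2/m)/9$.

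For $m\ge4$ both totals are at most $(5m+7)/9$, which proves (6.2). Finally, $(3+\sqrt5)(5+7/m)<36$ for $m\ge4$. ∎

Since $\sqrt{5(3+\sqrt5)/36}<0.853$, Theorems 6.1 and 6.3 give

$$\frac\pi4\le\liminf_{m\to\infty}\frac{\Delta_m^{\rm conv}}{\sqrt m}\le\limsup_{m\to\infty}\frac{\Delta_m^{\rm conv}}{\sqrt m}<0.853.$$

Table 6.1 collects the values for small $m$.

**Table 6.1.** *Best guaranteed distortion for the natural ordering.*

| $m$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| all problems | 1 | $\sqrt3\approx1.73$ | 2 | $\sqrt5\approx2.24$ | $\sqrt{10}\approx3.16$ |
| convex problems | 1 | $4/3$ | 1.55 to 1.99 | 1.74 to 2.16 | 2.47 to 2.88 |

## 7. Outlook

The separate treatment of two and of more objectives in [7] reflects a real difference between the two cases. For $m\ge3$, a global distortion guarantee better than that of equidistant parameters must use more information about the problem than its ordering cone and qualitative smoothness. Since a grid map refers only to the front, this applies equally to controls that vary the direction $r$ and to other scalarizations.

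Two questions remain open. We do not know the exact value of $\Delta_m^{\rm conv}$ for $m\ge4$, and in particular whether it equals $\kappa_m$. Also, Lemma 4.4 rests on compactness and gives no rate. It would be useful to know how quickly the best guarantee approaches $1/\rho(K)$ as a curvature bound on fronts of unit size is relaxed.
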